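\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\Lf}{\mathcal L}
\newcommand{\dL}{d_{\mathcal L}}
\newcommand{\Prob}{\mathscr P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CE}{\operatorname{CE}_{\mathcal F}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Foliated Optimal Transport by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
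Ledesma, Possobon and Rodrigues proved that the quadratic cost of transport along the leaves of a Borel foliation is the integral of the costs on the leaves, and that it satisfies a Benamou-Brenier formula. We give short proofs of both theorems from Kantorovich duality. They use no measurable selection theorem, no isometric embedding theorem and no superposition principle. The proofs also remove two hypotheses: optimal plans exist without completeness, and the Benamou-Brenier formula holds for foliations that are not Borel.
\end{abstract}

\maketitle

\section{Introduction}

An optimal transport cost can be bounded from above in two ways. One may construct a transport plan, or one may estimate every pair of Kantorovich potentials. The difference matters when mass is confined to the leaves of a foliation. To construct a plan, one must make measurable choices on uncountably many leaves, or find trajectories of a vector field that is only Borel. A potential is a single function on the ambient space, and it can be integrated directly against conditional measures or along a curve of measures. Ledesma, Possobon and Rodrigues \cite{LPR26} proved their two main theorems on foliated transport by constructing plans. Here we prove them by estimating potentials.

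It helps to think of the constraint as the limit of a toll. Allow motion across the leaves, but make it $n$ times longer. For each $n$ this is a Riemannian geometry, and a flow tangent to the leaves never pays the toll. Its action therefore bounds all these Riemannian transport costs at once, and the constraint returns as $n\to\infty$.

To be precise, let $(X,g)$ be a connected Riemannian manifold with a foliation $\F$ of class $C^1$. As in \cite{LPR26}, we call $\F$ \emph{Borel} if its leaves are the nonempty fibers $\Lf_y=\pi^{-1}(y)$ of a Borel map $\pi$ from $X$ to a standard Borel space $X^*$. We write $\Prob(Z)$ for the Borel probability measures on $Z$, and $\Pi(\mu,\nu)$ for the plans with marginals $\mu$ and $\nu$. We rely on two textbook theorems.

\begin{theorem}[Disintegration, {\cite[Theorem 5.3.1]{AGS08}}]\label{thm:dis}
Let $q:Z\to Y$ be a Borel map of standard Borel spaces, let $\mu\in\Prob(Z)$, and let $\sigma=q_*\mu$. There is a Borel family of probability measures $\{\mu^y\}_{y\in Y}$ such that $\mu=\int\mu^y\,d\sigma(y)$ and $\mu^y(q^{-1}(y))=1$ for $\sigma$-almost every $y$. Any two such families agree $\sigma$-almost everywhere.
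\end{theorem}

\begin{theorem}[Kantorovich, {\cite[Lemmas 4.3, 4.4 and Theorem 5.10(i)]{Vil09}}]\label{thm:K}
Let $Z$ be a Polish space, let $c:Z\times Z\to[0,+\infty]$ be lower semicontinuous, and let $\mu,\nu\in\Prob(Z)$. Then $\Pi(\mu,\nu)$ is narrowly compact, $\gamma\mapsto\int c\,d\gamma$ is lower semicontinuous on it, and
\begin{equation}\label{eq:dual}
C_c(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma
=\sup_{\phi,\psi}\Bigl(\int\psi\,d\nu-\int\phi\,d\mu\Bigr).
\end{equation}
The supremum is over the \emph{$c$-admissible} pairs, that is, the bounded continuous functions with $\psi(z')-\phi(z)\le c(z,z')$ for all $z,z'$.
\end{theorem}

The first result concerns the static problem. Let $\dL(x,x')$ be the infimum of the lengths of the absolutely continuous curves from $x$ to $x'$ that stay in one leaf. It is finite exactly when $x$ and $x'$ share a leaf. A plan is \emph{foliated} if it is concentrated on $\{\dL<+\infty\}$, and $\Pi_\F(\mu,\nu)$ is the set of foliated plans in $\Pi(\mu,\nu)$. With $\inf\varnothing=+\infty$, put
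\[
W_{2,\F}^2(\mu,\nu):=\inf_{\gamma\in\Pi_\F(\mu,\nu)}\int\dL^2\,d\gamma .
\]
For two measures concentrated on $\Lf_y$, this is the usual quadratic cost of the metric space $(\Lf_y,\dL)$, denoted by $W_{2,\Lf_y}^2$.

\begin{maintheorem}\label{thm:A}
Let $\F$ be a Borel foliation of class $C^1$ of a Riemannian manifold $X$, and let $\mu,\nu\in\Prob(X)$. Then $\Pi_\F(\mu,\nu)\ne\varnothing$ if and only if $\pi_*\mu=\pi_*\nu$. Suppose that this holds, call the common measure $\sigma$, and disintegrate $\mu$ and $\nu$ along $\pi$. Then
\[
W_{2,\F}^2(\mu,\nu)=\int_{X^*}W_{2,\Lf_y}^2(\mu^y,\nu^y)\,d\sigma(y)
\qquad\text{in }[0,+\infty],
\]
and the infimum defining $W_{2,\F}^2(\mu,\nu)$ is attained.
\end{maintheorem}

This is the first main theorem of \cite{LPR26}, where attainment is stated for complete $X$. The proof there selects almost optimal plans on the leaves by means of the theory of analytic sets. In our proof, the formula is the chain of inequalities \eqref{eq:chain}, whose two ends are the two sides of \eqref{eq:dual}.

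The second result concerns the dynamical problem. Let $\Prob_2(X)$ consist of the measures with finite second moment for the distance of $X$. Let $\CE(\mu_0,\mu_1)$ be the set of solutions $(\mu_t,v_t)$ of the continuity equation that go from $\mu_0$ to $\mu_1$ with finite action and with velocity tangent to $\F$ (Definition \ref{def:CE}). Set
\[
\mathcal A(\mu,v):=\int_0^1\!\!\int_X|v_t|^2\,d\mu_t\,dt,
\qquad
\mathcal W_{2,\F}^2(\mu_0,\mu_1):=\inf_{\CE(\mu_0,\mu_1)}\mathcal A(\mu,v).
\]

\begin{maintheorem}\label{thm:B}
Let $\F$ be a foliation of class $C^1$, Borel or not, of a complete Riemannian manifold $X$. For all $\mu_0,\mu_1\in\Prob_2(X)$,
\[
\mathcal W_{2,\F}^2(\mu_0,\mu_1)=W_{2,\F}^2(\mu_0,\mu_1).
\]
\end{maintheorem}

For Borel foliations this is the second main theorem of \cite{LPR26}. There, the inequality $W_{2,\F}\le\mathcal W_{2,\F}$ rests on a closed version of Nash's embedding theorem and on Ambrosio's superposition principle. We obtain it by testing the continuity equation against a mollified Hopf-Lax function. For the opposite inequality, \cite{LPR26} uses a Borel uniformization theorem, the Nash embedding again, and a disintegration on path space. We choose only countably many curves, pass to a limit, and obtain the velocity from the Riesz representation theorem.

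Besides Theorems \ref{thm:dis} and \ref{thm:K}, the proofs use only basic measure theory and calculus on manifolds, together with the theorems of Hopf-Rinow, Arzel\`a-Ascoli, Prokhorov and Riesz. No result of \cite{LPR26} is assumed, and neither is the classical Benamou-Brenier formula \cite{BB00}. The auxiliary superposition and selection lemmas of \cite{LPR26} are bypassed, and we do not reprove them.

\medskip

\noindent\emph{Related work.} The setting and the two theorems, apart from the weakened hypotheses, are due to \cite{LPR26}. The criterion for $\Pi_\F(\mu,\nu)\neq\varnothing$ and the disintegration of a foliated plan are elementary, and we treat them as that paper does. Fiberwise transport was studied earlier in \cite{Klo18,PP23,CHSW25,KT24}. Benamou-Brenier formulas with constrained velocities were proved, through superposition and selection, by Elamvazhuthi \cite{Ela24} for control systems on $\R^d$ and by Citti, Galeotti and Pinamonti \cite{CGP25} for sub-Riemannian manifolds without abnormal geodesics.

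The devices combined here have known sources. Penalizing the forbidden directions is the Riemannian approximation of sub-Riemannian geometry. Ambrosio and Rigot \cite{AR04} applied it to optimal transport, and Juillet \cite{Jui14} and Ambrosio and Stefani \cite{AS20} to the continuity equation on Heisenberg and Carnot groups. Estimating a transport cost by duality and the Hopf-Lax formula goes back to Otto and Villani \cite{OV00} and Kuwada \cite{Kuw10}. This method has been used for continuity equations on metric measure spaces \cite{GH15} and on spacetimes \cite{GRZ26}. Its use by Ambrosio, Erbar and Savar\'e \cite{AES16}, who treat extended distances as monotone limits of continuous ones, is the closest in spirit to ours. Smoothing a subsolution chart by chart is standard in weak KAM theory \cite{FM07}. In Proposition \ref{prop:flow}, the compactness argument is in the manner of Lisini \cite{Lis07}, and the Hilbert space argument comes from the proof of \cite[Theorem 8.3.1]{AGS08}.

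Lemma \ref{lem:embed} is an averaged form of Fr\'echet's description of a metric by distance functions. Vershik, Zatitskiy and Petrov \cite{VZP14} studied measurable separable metrics in connection with duality. Beiglb\"ock and Pratelli \cite{BP12} made general Borel costs lower semicontinuous by modifying the cost and the topology. Their modification can lower the optimal value, whereas the explicit one below preserves it.

\medskip

Section \ref{sec:static} contains two lemmas on the leafwise distance and the proof of Theorem \ref{thm:A}. Section \ref{sec:dynamic} contains one proposition for each inequality of Theorem \ref{thm:B}, followed by its proof. Each section ends with an example of the added generality.

\section{Monge-Kantorovich problem}\label{sec:static}

Manifolds are Hausdorff, second countable and without boundary. We write $|\cdot|$ and $d$ for the norm and the distance of $g$. The tangent spaces of the leaves form a continuous subbundle $T\F$ of $TX$, and $P$ denotes the orthogonal projection onto it.

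A leaf meets a foliated chart in countably many plaques \cite{CC00}. Hence each leaf is separable for $\dL$. It also follows that an absolutely continuous curve stays in one leaf if and only if its velocity lies in $T\F$ almost everywhere. Indeed, each condition says that, in every foliated chart, the transverse coordinate of the curve is locally constant.

For $n\ge1$, define a continuous Riemannian metric by
\[
|w|_n^2:=|Pw|^2+n^2|w-Pw|^2,\qquad w\in TX,
\]
and let $d_n$ be its length distance. Since $|w|_n=|w|$ on $T\F$,
\[
d=d_1\le d_2\le\dots\le\dL .
\]
Each $d_n$ is continuous, because $d_n\le nd$. Given $n$ and $\lambda>1$, continuity of the metric shows that every point is the center of a smooth chart onto a Euclidean ball in which the Euclidean norm $\|\cdot\|$ satisfies
\begin{equation}\label{eq:chart}
|w|_n\le\|w\|\le\lambda|w|_n .
\end{equation}
Letting $\lambda\downarrow1$ gives the usual formula $|\dot\omega(t)|_n=\lim_{s\to0}d_n(\omega(t),\omega(t+s))/|s|$ wherever a curve $\omega$ is differentiable. On $\Omega:=C([0,1];X)$, with the uniform distance, define
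\[
S(\omega):=\sup_{n\ge1}\ \sup_{0\le s<t\le1}\frac{d_n(\omega(s),\omega(t))}{t-s}.
\]
As a supremum of continuous functions, $S$ is lower semicontinuous.

\begin{lemma}\label{lem:penalty}
Let $\F$ be a foliation of class $C^1$ of $X$.
\begin{enumerate}
\item[(i)] If $S(\omega)<+\infty$, then $\omega$ is Lipschitz, and $\dot\omega\in T\F$ and $|\dot\omega|\le S(\omega)$ almost everywhere.
\item[(ii)] If $X$ is complete, then $d_n\uparrow\dL$, so $\dL$ is lower semicontinuous. Moreover, if $\dL(x,x')<+\infty$, then some $\omega\in\Omega$ from $x$ to $x'$ has $S(\omega)=\dL(x,x')$.
\item[(iii)] Whether or not $X$ is complete, $\dL$ is Borel.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The curve is Lipschitz for $d_1=d$. At each point of differentiability, $|\dot\omega|_n\le S(\omega)$ for all $n$, which forces $\dot\omega=P\dot\omega$.

(ii) Let $r:=\sup_nd_n(x,x')\le\dL(x,x')$. We may assume that $r<+\infty$. Parametrizing an almost shortest curve at constant speed, we find $\omega_n$ from $x$ to $x'$ that is $(r+1/n)$-Lipschitz for $d_n$, and so for every $d_m$ with $m\le n$. Closed balls of $X$ are compact by Hopf-Rinow, so by Arzel\`a-Ascoli a subsequence converges uniformly. Its limit $\omega$ is $r$-Lipschitz for every $d_m$. By (i), $\omega$ stays in a leaf and $\dL(x,x')\le S(\omega)\le r$.

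(iii) Take a smooth proper function $\rho:X\to[0,+\infty)$. The metric $g+j^{-1}d\rho\otimes d\rho$ is complete, since $\rho$ is Lipschitz for it and so its bounded sets are relatively compact. By (ii), its leafwise distance $\dL^{(j)}$ is Borel. As $j\to\infty$, the length of each absolutely continuous curve decreases to its $g$-length. Thus $\dL=\inf_j\dL^{(j)}$.
\end{proof}

For complete $X$, Theorem \ref{thm:K} now applies to $\dL^2$, and the next lemma holds trivially with $Z=X$ and $D=\dL$. Its purpose is to cover incomplete manifolds.

\begin{lemma}\label{lem:embed}
Let $\F$ be Borel, and let $\{\mu^y\}_{y\in X^*}$ be a Borel family in $\Prob(X)$. One can identify $X$, as a measurable space, with a Borel subset of a Polish space $Z$, and find a lower semicontinuous $D:Z\times Z\to[0,+\infty]$, such that:
\begin{enumerate}
\item[(i)] $D(x,x')=+\infty$ when $x,x'\in X$ lie in different leaves;
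\item[(ii)] if $\mu^y(\Lf_y)=1$, then $D(x,\cdot)=\dL(x,\cdot)$ on $\Lf_y$ for $\mu^y$-almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a Borel set $B\subset X$ and $k\in\N$, consider the Borel function
\[
f_{B,k}(x):=\frac1{\mu^{\pi(x)}(B)}\int_B\min\{k,\dL(x,z)\}\,d\mu^{\pi(x)}(z),
\]
taken to be $0$ where the denominator vanishes. On each leaf it is $1$-Lipschitz for $\dL$. Fix a countable algebra $\mathcal R$ generating the Borel sets of $X$, and a Polish topology generating those of $X^*$. Identify $x\in X$ with the point
\[
\bigl(x,\ \pi(x),\ (f_{B,k}(x))_{B\in\mathcal R,\,k\in\N}\bigr)\in Z:=X\times X^*\times\R^{\mathcal R\times\N}.
\]
This is a Borel isomorphism of $X$ onto the graph of a Borel map, which is a Borel set. Define $D((x,y,a),(x',y',a'))$ to be $\sup_{B,k}|a_{B,k}-a'_{B,k}|$ if $y=y'$, and $+\infty$ otherwise. Then $D$ is lower semicontinuous, (i) holds, and $D\le\dL$ on $X\times X$.

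Suppose that $\mu^y(\Lf_y)=1$. Since $\Lf_y$ is separable, for $\mu^y$-almost every $x$ all open $\dL$-balls centered at $x$ have positive measure. Let $B$ be such a ball, of radius $\varepsilon$, and let $x'\in\Lf_y$. The triangle inequality gives
\[
f_{B,k}(x')-f_{B,k}(x)\ge\min\{k,\dL(x,x')\}-2\varepsilon .
\]
Choose $B_j\in\mathcal R$ with $\mu^y(B_j\triangle B)\to0$. Then $f_{B_j,k}\to f_{B,k}$ on $\Lf_y$, so the left side is at most $D(x,x')$. Letting $\varepsilon\to0$ and $k\to\infty$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Under a foliated plan, the maps $\pi\circ\proj_1$ and $\pi\circ\proj_2$ agree almost everywhere, so their laws $\pi_*\mu$ and $\pi_*\nu$ are equal. Conversely, if both equal $\sigma$, then $\int\mu^y\otimes\nu^y\,d\sigma(y)$ belongs to $\Pi_\F(\mu,\nu)$.

Assume this, and disintegrate any $\gamma\in\Pi_\F(\mu,\nu)$ along $\pi\circ\proj_1$ as $\int\gamma^y\,d\sigma(y)$. Almost every $\gamma^y$ is concentrated on $\Lf_y\times\Lf_y$. The marginals of the $\gamma^y$ thus disintegrate $\mu$ and $\nu$, and by uniqueness $\gamma^y\in\Pi(\mu^y,\nu^y)$ for almost every $y$.

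Take $Z$ and $D$ from Lemma \ref{lem:embed}, and put $c:=D^2$. Regarding measures on $X$ as measures on $Z$ does not change the plans between them. By part (ii) of that lemma, for almost every $y$ the costs $c$ and $\dL^2$ have the same integral under every plan in $\Pi(\mu^y,\nu^y)$. They therefore have the same integral under every plan in $\Pi_\F(\mu,\nu)$. By part (i), all other plans in $\Pi(\mu,\nu)$ have infinite $c$-cost. Hence
\[
W_{2,\F}^2(\mu,\nu)=C_c(\mu,\nu),\qquad
W_{2,\Lf_y}^2(\mu^y,\nu^y)=C_c(\mu^y,\nu^y)\quad\text{for $\sigma$-almost every }y .
\]
By \eqref{eq:dual}, $C_c$ is lower semicontinuous on $\Prob(Z)^2$, so $y\mapsto C_c(\mu^y,\nu^y)$ is Borel. For every $c$-admissible pair $(\phi,\psi)$ and every $\gamma\in\Pi_\F(\mu,\nu)$,
\begin{equation}\label{eq:chain}
\begin{split}
\int\psi\,d\nu-\int\phi\,d\mu
&=\int\Bigl(\int\psi\,d\nu^y-\int\phi\,d\mu^y\Bigr)d\sigma(y)\\
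&\le\int C_c(\mu^y,\nu^y)\,d\sigma(y)
\le\iint c\,d\gamma^y\,d\sigma(y)=\int c\,d\gamma .
\end{split}
\end{equation}
The supremum of the first term and the infimum of the last both equal $C_c(\mu,\nu)$, which proves the formula. If this value is finite, the minimizer in \eqref{eq:dual} is foliated and optimal. If it is infinite, every foliated plan is optimal.
\end{proof}

\begin{example}
The horizontal foliation of $\R^2\setminus\{0\}$ is Borel: let $\pi$ record the height and, at height zero, the sign of the first coordinate. As observed in \cite{LPR26}, its leafwise distance fails to be lower semicontinuous at $((-1,0),(1,0))$. Theorem \ref{thm:A} still provides an optimal foliated plan whenever $\pi_*\mu=\pi_*\nu$.
\end{example}

\section{Benamou-Brenier formulation}\label{sec:dynamic}

In this section $X$ is complete, $\F$ is any foliation of class $C^1$, and $\mu_0,\mu_1\in\Prob_2(X)$. Of the results of Section \ref{sec:static}, we need only parts (i) and (ii) of Lemma \ref{lem:penalty}.

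\begin{definition}\label{def:CE}
The set $\CE(\mu_0,\mu_1)$ consists of the following pairs. The curve $(\mu_t)_{t\in[0,1]}$ in $\Prob_2(X)$ is narrowly continuous and goes from $\mu_0$ to $\mu_1$. The Borel vector field $v_t(x)$ lies in $T\F$ for $\mu_t\,dt$-almost every $(t,x)$, and $\mathcal A(\mu,v)<+\infty$. Finally,
\begin{equation}\label{eq:CE}
\int_0^1\!\!\int_X\bigl(\partial_t\varphi+\langle P\nabla\varphi,v_t\rangle\bigr)\,d\mu_t\,dt=0
\qquad\text{for all }\varphi\in C_c^\infty((0,1)\times X).
\end{equation}
\end{definition}

By tangency, $\langle P\nabla\varphi,v_t\rangle=d\varphi(v_t)$, where $d\varphi$ is the differential in $x$. For $\varphi\in C_c^\infty([0,1]\times X)$, the function $t\mapsto\int\varphi(t,\cdot)\,d\mu_t$ is continuous. Its weak derivative is found by applying \eqref{eq:CE} to $\varphi$ times a test function of $t$. This gives
\begin{equation}\label{eq:ends}
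\int\varphi(1,\cdot)\,d\mu_1-\int\varphi(0,\cdot)\,d\mu_0
=\int_0^1\!\!\int_X\bigl(\partial_t\varphi+d\varphi(v_t)\bigr)\,d\mu_t\,dt .
\end{equation}

We first show that the action bounds every penalized cost.

\begin{proposition}\label{prop:bound}
If $(\mu_t,v_t)\in\CE(\mu_0,\mu_1)$, then $C_{d_n^2}(\mu_0,\mu_1)\le\mathcal A(\mu,v)$ for every $n$.
\end{proposition}

\begin{proof}
Fix $n$, a number $\lambda>1$, and a pair $(\phi,\psi)$ admissible for the cost $d_n^2/\lambda$. We shall prove that
\begin{equation}\label{eq:goal}
\int\psi\,d\mu_1-\int\phi\,d\mu_0\le\lambda^2\mathcal A(\mu,v).
\end{equation}
Then $C_{d_n^2}(\mu_0,\mu_1)\le\lambda^3\mathcal A(\mu,v)$ by \eqref{eq:dual}, and we let $\lambda\downarrow1$. Adding one constant to both potentials, we may assume that $\psi\ge0$. Multiplying $\psi$ by continuous cutoffs that increase to $1$ preserves admissibility, so we may also assume that $\psi$ has compact support.

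\smallskip
\noindent\emph{Step 1: the Hopf-Lax function.} For $-1<t<\lambda$, let
\[
u(t,x):=\sup_{z\in X}\Bigl(\psi(z)-\frac{d_n^2(x,z)}{\lambda-t}\Bigr).
\]
Then $u(0,\cdot)\le\phi$ by admissibility, and $u(t,\cdot)\ge\psi\ge0$ by taking $z=x$. So $u$ is the positive part of the supremum over the compact set $\supp\psi$, and it is therefore continuous. It vanishes when $d^2(x,\supp\psi)\ge(\lambda+1)\max\psi$. By completeness, it thus vanishes for $x$ outside a compact set $K$ independent of $t$. Moreover,
\begin{equation}\label{eq:sub}
u(t+s,x')-u(t,x)\le\frac{d_n^2(x,x')}{s}\qquad\text{for }-1<t<t+s<\lambda,
\end{equation}
because the triangle and Cauchy-Schwarz inequalities give
\[
\frac{d_n^2(x,z)}{\lambda-t}\le\frac{d_n^2(x,x')}{s}+\frac{d_n^2(x',z)}{\lambda-t-s}.
\]

\smallskip
\noindent\emph{Step 2: smoothing.} Cover $K$ by finitely many coordinate balls $U_i$ satisfying \eqref{eq:chart}. Choose nonnegative $\theta_i\in C_c^\infty(U_i)$ whose sum is at most $1$ everywhere and equals $1$ near $K$. In the coordinates of $U_i$, measuring a segment shows that $d_n(x,x+sw)\le s\|w\|$. Hence \eqref{eq:sub} gives
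\[
u(t+s,x+sw)-u(t,x)\le s\|w\|^2\qquad\text{whenever }x,\,x+sw\in U_i .
\]
Let $u_i^\varepsilon$ be the mollification of $u$ in the variables $(t,x)$ of this chart. For small $\varepsilon$ it is defined near $[0,1]\times\supp\theta_i$, and it converges to $u$ uniformly on that set. The right side of the last inequality does not depend on $(t,x)$, so $u_i^\varepsilon$ also satisfies it for small $s$. Dividing by $s$ and letting $s\downarrow0$, we get
\[
\partial_tu_i^\varepsilon+du_i^\varepsilon(w)\le\|w\|^2\le\lambda^2|w|_n^2 .
\]
The functions $u^\varepsilon:=\sum_i\theta_iu_i^\varepsilon\in C_c^\infty([0,1]\times X)$ converge uniformly to $u$. Since $u\sum_id\theta_i=0$,
\begin{align*}
\partial_tu^\varepsilon+du^\varepsilon(w)
&=\sum_i\theta_i\bigl(\partial_tu_i^\varepsilon+du_i^\varepsilon(w)\bigr)+\sum_i(u_i^\varepsilon-u)\,d\theta_i(w)\\
&\le\lambda^2|w|_n^2+\kappa_\varepsilon|w|
\end{align*}
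for all $t\in[0,1]$ and $w\in TX$, with constants $\kappa_\varepsilon\to0$. Take $w=v_t(x)$, for which $|w|_n=|w|$ almost everywhere. Then \eqref{eq:ends} gives
\[
\int u^\varepsilon(1,\cdot)\,d\mu_1-\int u^\varepsilon(0,\cdot)\,d\mu_0
\le\lambda^2\mathcal A(\mu,v)+\kappa_\varepsilon\,\mathcal A(\mu,v)^{1/2}.
\]
Letting $\varepsilon\to0$ and using $u(1,\cdot)\ge\psi$ and $u(0,\cdot)\le\phi$ proves \eqref{eq:goal}.
\end{proof}

In the other direction, each plan of finite cost produces a solution.

\begin{proposition}\label{prop:flow}
If $\gamma\in\Pi(\mu_0,\mu_1)$ and $M:=\int\dL^2\,d\gamma<+\infty$, then some $(\mu_t,v_t)\in\CE(\mu_0,\mu_1)$ has $\mathcal A(\mu,v)\le M$.
\end{proposition}

\begin{proof}
\emph{Step 1: the curve of measures.} For $N\ge1$, partition $X\times X$ into countably many Borel cells of diameter at most $1/N$. In each cell $Q$ with $\gamma(Q)>0$, pick a pair at which $\dL^2$ is at most its $\gamma$-average over $Q$. Join this pair by a curve $\omega_Q$ as in Lemma \ref{lem:penalty}(ii), and put $\eta_N:=\sum_Q\gamma(Q)\,\delta_{\omega_Q}\in\Prob(\Omega)$. With $e_t(\omega):=\omega(t)$, we have
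\[
\int S^2\,d\eta_N\le M,\qquad(e_0,e_1)_*\eta_N\to\gamma\ \text{ narrowly}.
\]
Fix $x_0\in X$. The lower semicontinuous function $R(\omega):=d(x_0,\omega(0))+S(\omega)$ has compact sublevel sets, by Arzel\`a-Ascoli. Also $\sup_N\int R^2\,d\eta_N<+\infty$, because $\mu_0\in\Prob_2(X)$ and the cells have diameter at most $1$. By Prokhorov's theorem, a subsequence of $(\eta_N)$ converges to some $\eta\in\Prob(\Omega)$. Then $(e_0,e_1)_*\eta=\gamma$, and lower semicontinuity gives $\int S^2\,d\eta\le M$ and $\int R^2\,d\eta<+\infty$. The curve $\mu_t:=(e_t)_*\eta$ is narrowly continuous and has the required endpoints. It lies in $\Prob_2(X)$ since $d(x_0,\omega(t))\le R(\omega)$.

\smallskip
\noindent\emph{Step 2: the velocity.} Let $H$ be the Hilbert space of time-dependent Borel sections of $T\F$ that are square integrable for $\mu_t\,dt$. Let $\varphi\in C_c^\infty((0,1)\times X)$. If $S(\omega)<+\infty$, the derivative of $t\mapsto\varphi(t,\omega(t))$ has integral zero, so by Lemma \ref{lem:penalty}(i),
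\begin{align*}
\Bigl|\int_0^1(\partial_t\varphi)(t,\omega(t))\,dt\Bigr|
&=\Bigl|\int_0^1\langle P\nabla\varphi(t,\omega(t)),\dot\omega(t)\rangle\,dt\Bigr|\\
&\le S(\omega)\int_0^1|P\nabla\varphi(t,\omega(t))|\,dt .
\end{align*}
Integrating against $\eta$ and applying Cauchy-Schwarz, we obtain
\[
\Bigl|\int_0^1\!\!\int_X\partial_t\varphi\,d\mu_t\,dt\Bigr|\le\sqrt M\,\|P\nabla\varphi\|_H .
\]
Thus $P\nabla\varphi\mapsto-\iint\partial_t\varphi\,d\mu_t\,dt$ is a well-defined linear functional of norm at most $\sqrt M$ on a subspace of $H$. By the Riesz theorem on the closure of this subspace, it is represented by some $v\in H$ with $\|v\|_H^2\le M$. This says that \eqref{eq:CE} holds and that $\mathcal A(\mu,v)\le M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Proposition \ref{prop:flow} gives $\mathcal W_{2,\F}^2\le W_{2,\F}^2$. Conversely, let $(\mu_t,v_t)\in\CE(\mu_0,\mu_1)$. The sets
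\[
\Bigl\{\gamma\in\Pi(\mu_0,\mu_1):\int d_n^2\,d\gamma\le\mathcal A(\mu,v)\Bigr\},\qquad n\ge1,
\]
decrease with $n$. They are compact and nonempty, by Theorem \ref{thm:K} and Proposition \ref{prop:bound}, so some $\gamma$ belongs to all of them. By Lemma \ref{lem:penalty}(ii) and monotone convergence, $\int\dL^2\,d\gamma\le\mathcal A(\mu,v)<+\infty$. Hence $\gamma$ is foliated and $W_{2,\F}^2(\mu_0,\mu_1)\le\mathcal A(\mu,v)$. Taking the infimum over all solutions completes the proof.
\end{proof}

\begin{example}
A foliation of the flat two-torus by lines of irrational slope is not Borel, and it is excluded in \cite{LPR26}. Theorem \ref{thm:B} applies to it. More generally, replace $T\F$ by any continuous subbundle of $TX$, and define $\dL$ by the absolutely continuous curves tangent to it almost everywhere. Lemma \ref{lem:penalty} and the proofs of this section use nothing else about $\F$, so Theorem \ref{thm:B} also holds in that setting.
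\end{example}

\end{document}
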